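# Attaining the Exact Recovery Threshold on Multi-Relational Graphs via the Fewest Weighted Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral algorithms handle a graph with $L$ relations by giving each relation a scalar weight and computing eigenvectors of the weighted matrix. In the labeled stochastic block model, one such matrix generally misses the information-theoretic threshold for exact recovery. Gaudio and Liu proved that $L$ matrices attain this threshold, and conjectured that $L$ are necessary for almost all parameters. This paper settles the conjecture: with $k$ communities, it holds if and only if $L\le k$. More precisely, the values that the minimum number of matrices takes on parameter sets of positive measure are exactly the integers from $\min(k,L)$ to $\min(k(k+1)/2-1,L)$. We also show that $k-1$ matrices come within a factor of the threshold that depends only on $k$, whereas $k-2$ matrices can lose an unbounded factor. The lower bounds hold even if the weights are learned from the observed graph.

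## 1 Introduction

Community recovery is a basic task in learning on graphs, and many graphs carry several types of edges, called relations or labels. The labeled stochastic block model (LSBM) [1] describes such graphs, with $k$ hidden communities and $L$ relations. When the average degree is $t\log n$, exact recovery of the communities has a sharp threshold $t_c$ [2].

Efficient algorithms that attain $t_c$ are of two kinds.

The first kind computes a rough partition, returns to the graph, and corrects each vertex by a likelihood test [2], [3].

The second kind is spectral. It replaces each relation by a scalar, computes the leading eigenvectors of the resulting matrix, and classifies each vertex from its entries in these eigenvectors. One matrix is enough in basic models with two symmetric communities [4], [5]. However, Dhara, Gaudio, Mossel and Sandon [6] found that for $k=L=2$ one matrix generally fails, while two succeed.

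Gaudio and Liu [7] then attained $t_c$ for general $k$ and $L$ with one matrix per relation, under an eigenvalue condition. They conjectured that $L$ matrices are necessary outside a set of parameters of measure zero. They also suggested that non-binary weights might relax the eigenvalue condition [7, Sec. 5]. To our knowledge, necessity was known only for $k=L=2$.

This paper answers both questions. We show that the leading eigenvectors of $r$ weighted matrices reveal the neighborhood of a vertex only through an $r$-dimensional space of relation weights. This holds for all weights at once, and it turns the counting of matrices into a problem in finite-dimensional geometry.

Write $N=k(k+1)/2-1$. We make the following contributions.

- We prove that $\min(L,N)$ matrices attain $t_c$, under a weaker condition than that of [7]. The number of matrices is therefore bounded independently of the number of relations.
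- We prove that $\min(k,L)$ matrices are necessary for almost all parameters, and that each integer between the two bounds is the exact answer on an open set. Hence the conjecture holds precisely when $L\le k$.
- We prove that $k-1$ matrices succeed above $32k^4t_c$, and that no such guarantee is possible with $k-2$ matrices.
- We give a degenerate model in which no number of matrices attains $t_c$.

## 2 Related Work

### 2.1 Spectral Exact Recovery

Abbe, Fan, Wang and Zhong [4] developed the leave-one-out analysis of eigenvector entries on which [5]–[7] rely. Eldridge, Belkin and Wang [8] controlled such entries by a Neumann series. We combine the two techniques.

Degree profiles and the Chernoff–Hellinger divergence come from Abbe and Sandon [3]. The view of communities as convex sets of profiles that touch at the threshold, and its use against one-matrix algorithms, are due to [6]. Our Lemmas 5 and 6(a) are versions of those arguments. Selecting among finitely many spectral candidates by posterior probability follows [6], [7].

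### 2.2 Scalar Relation Weights

A single weighted matrix is used for partial recovery in [9] and for initialization in [2]. Heterogeneous graph neural networks learn one scalar per relation, and a product of their weighted matrices expands into products of relation matrices, called meta-paths [10], [11]. We apply this expansion to the noise. The meta-path products do not involve the weights, so bounding them covers data-dependent weights as well.

## 3 Preliminaries

### 3.1 Labeled Stochastic Block Model

We use the parametrization of [7]. Fix $k,L\ge2$, a number $t>0$, a positive probability vector $\pi\in\mathbb R^k$, and positive probability vectors $q_{ij}=q_{ji}\in\mathbb R^L$ for $i,j\in[k]$. Put $\Delta=t\log n$.

Each of $n$ vertices draws its community $\sigma(v)$ independently from $\pi$. Each pair $\{u,v\}$ independently becomes an edge of relation $\ell$ with probability $q_{\sigma(u)\sigma(v)}(\ell)\Delta/n$, and is a non-edge with the remaining probability. Let $A_\ell$ be the adjacency matrix of relation $\ell$, and let $Q_\ell=(q_{ij}(\ell))_{i,j}$. For $w\in\mathbb R^L$, write

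$$A(w)=\sum_\ell w_\ell A_\ell,\qquad Q(w)=\sum_\ell w_\ell Q_\ell .$$

The model is *regular* if $Q(w)$ is nonsingular for some $w$. In comparison, [7] requires every $Q_\ell\operatorname{diag}(\pi)$ to have $k$ distinct nonzero eigenvalues.

The parameters are known and fixed as $n\to\infty$. An event holds *with high probability* (w.h.p.) if its probability tends to one. *Exact recovery* means returning the true partition w.h.p. Logarithms, powers and ratios of parameter arrays are entrywise.

### 3.2 Exact Recovery Threshold

Define $\theta_a\in\mathbb R^{k\times L}$ by $\theta_a(j,\ell)=\pi_jq_{aj}(\ell)$. We assume that these matrices are distinct, which is automatic in a regular model. Let

$$D_{ab}=\max_{\alpha\in[0,1]}\sum_{j,\ell}\left(\alpha\theta_a+(1-\alpha)\theta_b-\theta_a^\alpha\theta_b^{1-\alpha}\right)(j,\ell),\qquad D=\min_{a\ne b}D_{ab}. \tag{1}$$

Exact recovery is possible for $t>t_c:=1/D$ and impossible for $t<t_c$ ([2], as stated in [7, Thm. 2.3]). A pair $a,b$ is *critical* if $D_{ab}=D$.

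### 3.3 Degree Profiles

The profile $y(v)\in\mathbb R^{k\times L}$ has as its $(j,\ell)$ entry the number of relation-$\ell$ neighbors of $v$ in community $j$, divided by $\Delta$. For entrywise nonnegative $y$, let

$$I_a(y)=\sum_{j,\ell}\left(y\log\frac{y}{\theta_a}-y+\theta_a\right)(j,\ell),\qquad K_a=\{y\ge0:I_a(y)\le1/t\}.$$

The function $I_a$ is continuous and strictly convex, and it vanishes at $\theta_a$. The set $K_a$ is compact and convex.

### 3.4 Spectral Algorithms

An *encoding* is a matrix $A(w)+c\mathbf 1\mathbf 1^\top$ with $\|w\|_2=1$ and $c\in\mathbb R$. Up to scaling and adding a multiple of the identity, this covers every nonconstant assignment of numbers to the $L$ relations and to non-edges.

The conjecture in [7] does not fix a class of algorithms. We use the following class, which contains the algorithm of [7].

**Definition 1** (Spectral algorithm). *Let $r\le L$. An $r$-matrix spectral algorithm has a constant $\gamma>0$ and takes three steps.*

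1. *It chooses $r$ encodings whose weights are independent, in the sense that $\|\sum_s\alpha_sw_s\|_2\ge\gamma\|\alpha\|_2$ for all $\alpha$.*
2. *From an orthogonal eigenbasis of each encoding, it keeps the vectors whose eigenvalues satisfy $|\lambda|\ge\gamma\Delta$, scaled to norm $\sqrt n$. Their entries at $v$ form the embedding $\Phi(v)$.*
3. *It returns a partition whose classes have pairwise disjoint convex hulls under $\Phi$.*

*All choices may depend on the parameters and on the whole graph.*

Any fixed linearly independent weights satisfy Step 1. Step 2 keeps the eigenvalues of the order of the signal, while the noise eigenvalues are $O(\sqrt\Delta)$. Step 3 includes thresholding a linear combination of eigenvectors, maximizing linear scores, and $k$-means.

Let $t_r$ be the infimum of those $t$ at which some $r$-matrix spectral algorithm achieves exact recovery. The number of matrices needed is

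$$r^*=\min\{r:t_r=t_c\}.$$

## 4 Methodology

This section describes an $r$-matrix algorithm for regular models. Section 5 shows that it is optimal for every $r$.

### 4.1 Weight Selection

Weights in a subspace $U\subseteq\mathbb R^L$ cannot tell apart two profiles $y,y'$ with $yw=y'w$ for all $w\in U$. The following quantity measures how unlikely such a confusion is.

**Definition 2** (Projected divergence). *For a subspace $S\subseteq\mathbb R^{k\times L}$, let*

$$D_{ab}[S]=\min\left\{\max(I_a(y),I_b(y')):\ y,y'\ge0,\ y-y'\perp S\right\}. \tag{2}$$

*Write $D_{ab}(U)$ for $D_{ab}[S]$ when $S$ consists of all matrices with rows in $U$. Put*

$$D(U)=\min_{a\ne b}D_{ab}(U),\qquad D_r=\max_{\dim U=r}D(U).$$

Suppose that $tD_r>1$. We choose linearly independent unit vectors $w_1,\dots,w_r$ such that every $Q(w_s)$ is nonsingular and their span $U$ satisfies $tD(U)>1$.

### 4.2 Embedding and Classification

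We form $\Phi$ from the $k$ eigenvectors of each $A(w_s)$ with the largest absolute eigenvalues.

A *rule* consists of affine functions $f_{ab}=-f_{ba}$ for $a\ne b$. It assigns $v$ to $a$ if $f_{ab}(\Phi(v))>0$ for all $b\ne a$. We try every rule with coefficients in a finite grid that depends only on $(\pi,q,t)$, and discard the rules that leave a vertex unassigned. Among the resulting labelings, we return one with the largest posterior probability.

### 4.3 Computational Cost

The graph has $O(n\log n)$ edges w.h.p., and the number of rules does not depend on $n$. The algorithm therefore uses $r$ partial eigendecompositions and $O(n\log n)$ further arithmetic operations.

## 5 Analysis

We first describe the embedding for arbitrary weights, and then use its geometry to count the matrices. Proofs are deferred to the appendices.

### 5.1 Spectral Analysis

Let $Z\in\{0,1\}^{n\times k}$ be the membership matrix, and let

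$$\bar A_\ell=\frac\Delta nZQ_\ell Z^\top,\qquad E_\ell=A_\ell-\bar A_\ell .$$

The first lemma says that only the noise along meta-paths of length one is significant.

**Lemma 3.** *There is a constant $C$ such that, for each $\varepsilon\in(0,1)$, the following holds w.h.p. We have $\|E_\ell\|\le C\sqrt\Delta$ for all $\ell$, and*

$$\|E_{\ell_m}\cdots E_{\ell_1}Ze_j\|_\infty\le C\varepsilon^{m-1}\Delta^m$$

*for all $m\ge1$, all $\ell_1,\dots,\ell_m\in[L]$ and all $j\in[k]$.*

No weights appear in this event, so it controls all encodings at once. Let $R\subseteq\mathbb R^k$ be the sum of the column spaces of the $Q_\ell$.

**Lemma 4.** *Fix $\gamma>0$. W.h.p., the following holds uniformly over all encodings $A(w)+c\mathbf 1\mathbf 1^\top$ and all their eigenpairs $(\lambda,x)$ with $|\lambda|\ge\gamma\Delta$ and $\|x\|_2=\sqrt n$. There are $z\in R$ and $\xi\in\mathbb R^n$ such that $x-(\Delta/\lambda)\xi$ is a constant vector, which is zero if $c=0$, and*

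$$\|z\|_2=O(1),\qquad\|x-Zz\|_2=o(\sqrt n),\qquad\max_v|\xi_v-z^\top y(v)w|=o(1).$$

It remains to know which profiles occur.

**Lemma 5.** *W.h.p., for every $a$, the Hausdorff distance between $\{y(v):\sigma(v)=a\}$ and $K_a$ is $o(1)$.*

### 5.2 Geometric Analysis

#### 5.2.1 Threshold of $r$ Matrices

Let $H_{ab}=\log(\theta_a/\theta_b)$. Its $j$-th row is $\log(q_{aj}/q_{bj})$.

**Lemma 6.** *Let $a\ne b$.*

*(a) $D_{ab}[S]\le D_{ab}$, with equality if and only if $H_{ab}\in S$.*

*(b) For fixed $\dim U$, the value $D_{ab}(U)$ is jointly continuous in $(\pi,q,U)$.*

*(c) If $0<D_{ab}(U)<D_{ab}$, then $D_{ab}(U+\mathbb Ru)>D_{ab}(U)$ for all $u$ outside a proper subspace of $\mathbb R^L$.*

By (b) and compactness, the maximum defining $D_r$ is attained and is continuous in $(\pi,q)$.

**Theorem 7.**

*(a) Suppose that $tD_r<1$, and fix $\gamma>0$. W.h.p., for every choice of $r$ encodings, two vertices from different communities are embedded at distance $o(1)$. If the weights are independent as in Definition 1, then the convex hulls of two embedded communities also intersect.*

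*(b) If the model is regular and $tD_r>1$, then the algorithm of Section 4 achieves exact recovery.*

*In particular, $t_r=1/D_r$ in every regular model.*

The first claim in (a) extends the lower bound beyond Definition 1. It excludes dependent weights and nonlinear classifiers whenever they separate the communities with a nonvanishing margin.

#### 5.2.2 Number of Matrices

Let $U_{ab}$ be the row space of $H_{ab}$, and let $U_{\rm all}=\sum_{a\ne b}U_{ab}$. Since

$$\log q_{ij}-\log q_{i'j'}=\log(q_{ij}/q_{i'j})+\log(q_{ji'}/q_{j'i'}),$$

the space $U_{\rm all}$ is the span of all differences among the $N+1$ vectors $\log q_{ij}$ with $i\le j$. For regular models, Lemma 6(a) and Theorem 7 give

$$\dim\sum_{a,b\ \text{critical}}U_{ab}\ \le\ r^*\ \le\ \dim U_{\rm all}\ \le\ \min(L,N). \tag{3}$$

**Lemma 8.** *For all $q$ in an open set of full measure, we have $\dim U_{ab}=\min(k,L)$ for all $a\ne b$, we have $\dim U_{\rm all}=\min(L,N)$, and $Q(w)$ is nonsingular for some $w\in U_{\rm all}$.*

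We call such $q$ *generic*. A model with a single critical pair might seem to need only $\min(k,L)$ matrices. However, the weights forced by that pair can serve a nearly critical pair badly. Our main theorem shows that this effect fills the whole range allowed by (3).

**Theorem 9.** *Let $k,L\ge2$.*

*(a) Every regular model has $r^*\le\min(L,N)$. For generic $q$, the $\min(L,N)$ encodings can be chosen independently of $t>t_c$, and the classifier can be a maximum of linear scores, as in [7].*

*(b) For generic $q$ and every $\pi$, we have $r^*\ge\min(k,L)$.*

*(c) For each integer $r$ with $\min(k,L)\le r\le\min(L,N)$, there is a nonempty open set of parameters $(\pi,q)$ on which $r^*=r$.*

Part (b) proves the conjecture for $L\le k$, and part (c) with $r=k$ refutes it for $L>k$.

**Corollary 10.** *$L$ matrices are necessary for almost all parameters if and only if $L\le k$. If $L>N$, then no regular model needs $L$ matrices.*

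#### 5.2.3 Cost of Fewer Matrices

We can also determine how many matrices are needed to come within a constant factor of $t_c$. When $L<k$, the threshold itself is attained with at most $k-1$ matrices, so we take $L\ge k$.

**Theorem 11.** *Fix $L\ge k$.*

*(a) Every regular model satisfies $t_{k-1}\le32k^4t_c$.*

*(b) If $k\ge3$, then $t_{k-2}/t_c$ is unbounded over regular models.*

## 6 Evaluations

This section evaluates the bounds in particular cases.

### 6.1 Comparisons

Table 1 lists the values of $r^*$ that occur with positive measure, together with the number of matrices used in [7].

**Table 1.** Number of matrices needed to attain $t_c$.

| | $L=2$ | $L=3$ | $L=4$ | $L=10$ | $L=100$ |
|---|---|---|---|---|---|
| Used in [7] | 2 | 3 | 4 | 10 | 100 |
| $k=2$ | 2 | 2 | 2 | 2 | 2 |
| $k=3$ | 2 | 3 | 3–4 | 3–5 | 3–5 |
| $k=4$ | 2 | 3 | 4 | 4–9 | 4–9 |
| $k=5$ | 2 | 3 | 4 | 5–10 | 5–14 |

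### 6.2 Two Communities

For $k=2$, regularity is automatic. Indeed, $Q(w+s\mathbf 1)=Q(w)+s\mathbf 1\mathbf 1^\top$. If this matrix is singular for all $s$, then $M=Q(w)$ satisfies $M_{11}+M_{22}=2M_{12}$ and $M_{11}M_{22}=M_{12}^2$, so its entries are equal. If this happens for all $w$, then $\theta_1=\theta_2$.

Two matrices therefore attain $t_c$ in every two-community model with $t_c<\infty$, however many relations it has.

### 6.3 Role of Regularity

With three communities, regularity cannot simply be dropped.

**Proposition 12.** *Let $k=3$, $L=2$ and $q_{ij}=(p_ip_j,\,1-p_ip_j)$, where $p_1,p_2,p_3\in(0,1)$ are distinct. For every $\pi$, there is $t'>t_c$ such that the conclusions of Theorem 7(a) hold for all $t<t'$ and any fixed number of encodings.*

## 7 Conclusion

We determined how many weighted matrices a spectral algorithm needs for optimal exact recovery in the LSBM. The conjectured value $L$ is correct exactly when $L\le k$. With many relations, the worst-case number over regular models is $k(k+1)/2-1$ for attaining the threshold and $k-1$ for coming within a constant factor of it.

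Our lower bounds do not address eigenvectors with eigenvalues $o(\log n)$, or classifiers outside Definition 1 whose margin vanishes. We have not optimized the factor $32k^4$.

## Appendix A: Proof of Lemma 3

In Appendices A–C, we condition on a labeling $\sigma$ whose community sizes are within $n^{2/3}$ of $\pi_jn$. This holds w.h.p.

We use two known inequalities.

- If $A$ is the adjacency matrix of a graph with independent edges of probability at most $d/n$, where $d\ge c_0\log n$, then $\|A-\mathbb EA\|\le C(c_0)\sqrt d$ with probability at least $1-1/n$ [12, Thm. 5.2].
- By Bennett's inequality, a sum $X$ of independent centered variables, each bounded by $b$ in absolute value and with total variance at most $\nu$, satisfies

$$\Pr(|X|>s)\le2\exp\left(-\frac sb\left(\log\left(1+\frac{sb}\nu\right)-1\right)\right). \tag{4}$$

The matrix $\bar A_\ell-\mathbb EA_\ell$ is diagonal with entries at most $\Delta/n$. By the first inequality and a Chernoff bound, there is $C\ge1$ such that w.h.p. $\|E_\ell\|\le\beta:=C\sqrt\Delta$ for all $\ell$ and all degrees are at most $C\Delta$.

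Put $b_0=1$ and $b_m=C\varepsilon^{m-1}\Delta^m$ for $m\ge1$. For large $n$ and all $m\ge1$,

$$b_m\ge8\beta b_{m-1},\qquad b_m\ge\sqrt\Delta\,\beta^m. \tag{5}$$

Given $j$ and a sequence of relations, let $g_0=Ze_j$ and $g_m=E_{\ell_m}g_{m-1}$. Let $E_\ell^v$ be $E_\ell$ with row and column $v$ set to zero. Define $g_0^v=g_0$ and $g_m^v=E^v_{\ell_m}g^v_{m-1}$.

**Concentration.** For $m\ge1$, the vector $g_m^v$ vanishes at $v$ and is independent of the pairs containing $v$. Condition on a value of it that satisfies

$$\|g_m^v\|_\infty\le3b_m,\qquad\|g_m^v\|_2\le\beta^m\sqrt n. \tag{6}$$

Apply (4) with $b=3b_m$, $\nu=\Delta\beta^{2m}$ and $s=b_{m+1}/2$. Here $s/b=\varepsilon\Delta/6$, and $sb/\nu\ge\varepsilon\Delta$ by (5). Hence

$$|(E_{\ell_{m+1}}g_m^v)_v|\le b_{m+1}/2 \tag{7}$$

fails with probability $n^{-\omega(1)}$. For $m\le\log n$, there are only polynomially many choices of $v$, $j$ and the sequence. So w.h.p. (6) implies (7) for all of them.

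**Induction.** On these events we show that $\|g_m\|_\infty\le b_m$. The case $m=0$ is trivial, and $m=1$ follows from the degree bound. Suppose that the claim holds up to $m$, where $1\le m\le\log n$.

Let $\delta_i=\|g_i-g_i^v\|_2$. We have

$$g_i-g_i^v=E^v_{\ell_i}(g_{i-1}-g^v_{i-1})+(E_{\ell_i}-E^v_{\ell_i})g_{i-1}.$$

The last vector has entry $g_i(v)$ at $v$ and entry $E_{\ell_i}(u,v)g_{i-1}(v)$ at each $u\ne v$. Therefore

$$\delta_i\le\beta\delta_{i-1}+b_i+\beta b_{i-1}\qquad(1\le i\le m).$$

Since $\delta_0=0$, (5) gives $\delta_i\le2b_i$. This proves the first bound in (6), and the second follows from $\|E_\ell^v\|\le\beta$. By (7),

$$|g_{m+1}(v)|\le b_{m+1}/2+\beta\delta_m\le b_{m+1}.$$

Finally, for $m>\log n$ we have $\|g_m\|_\infty\le\beta^m\sqrt n\le(8\beta)^m\le b_m$. ∎

## Appendix B: Proof of Lemma 4

Write $\bar A=\sum_\ell w_\ell\bar A_\ell$ and $E=\sum_\ell w_\ell E_\ell$. Put $\xi=A(w)x/\Delta$. The eigenvalue equation gives

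$$x-(\Delta/\lambda)\xi=c(\mathbf 1^\top x)\mathbf 1/\lambda .$$

Define $z$ by $\lambda Zz=(\bar A+c\mathbf 1\mathbf 1^\top)x$. Since $\sum_\ell Q_\ell$ is the all-ones matrix, $z\in R$. We have $x-Zz=Ex/\lambda$, whose norm is $O(\sqrt{n/\Delta})$ by Lemma 3. All communities have linear size, so $\|z\|_2=O(1)$.

Because $(A(w)Zz)_v=\Delta z^\top y(v)w$, it remains to show that $\|A(w)(x-Zz)\|_\infty=o(\Delta)$. We treat $\bar A$ and $E$ separately.

The entries of $\bar A$ are at most $\Delta/n$ in absolute value. By Cauchy–Schwarz, $\|\bar A(x-Zz)\|_\infty=O(\sqrt\Delta)$.

Since $\|E\|<|\lambda|$, we have $x=\sum_{m\ge0}(E/\lambda)^mZz$. Expand each power of $E$ into meta-path products. Lemma 3 and $\|w\|_1\le\sqrt L$ give

$$\|E(x-Zz)\|_\infty\le\sum_{m\ge1}\frac{\|w\|_1^{m+1}\|z\|_1\,C\varepsilon^m\Delta^{m+1}}{(\gamma\Delta)^m}=O(\varepsilon\Delta)$$

for $\varepsilon<\min(1,\gamma/(2\sqrt L))$. The implied constant does not depend on $\varepsilon$, $w$, $c$ or $x$. As $\varepsilon$ is arbitrary, the lemma follows. ∎

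## Appendix C: Proof of Lemma 5

Let $\sigma(v)=a$, and count the neighbors of $v$ in a fixed set that omits $o(n)$ vertices. The counts into different communities are independent multinomial vectors. By Stirling's formula, they equal a given integer array $\Delta y$ with probability

$$e^{o(\Delta)}\prod_{j,\ell}\frac{e^{-\Delta\theta_a(j,\ell)}(\Delta\theta_a(j,\ell))^{\Delta y(j,\ell)}}{(\Delta y(j,\ell))!}=n^{-tI_a(y)+o(1)}, \tag{8}$$

uniformly over bounded $y$. Fix $\varepsilon>0$.

W.h.p. all profiles lie in $[0,C]^{k\times L}$, which contains $n^{o(1)}$ possible profiles. On the part of this box at distance at least $\varepsilon$ from $K_a$, compactness gives $tI_a\ge1+\delta$ for some $\delta>0$. By (8) and a union bound, w.h.p. no vertex of community $a$ has its profile there.

Conversely, the points with $tI_a<1$ are dense in $K_a$, by convexity. Choose a finite $\varepsilon$-net of $K_a$ from these points, and fix a set $W$ of $\lceil n/\log^2n\rceil$ vertices of community $a$. Their neighbor counts into the complement of $W$ are independent.

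For each net point $y$, (8) shows that w.h.p. some vertex of $W$ has counts $\lfloor\Delta y\rfloor$. Take the first such vertex. The edges inside $W$ are independent of this choice, so it has a neighbor in $W$ with probability at most $|W|\Delta/n=o(1)$. Its full profile is thus $y+o(1)$ w.h.p. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

## Appendix D: Proof of Lemma 6

The minimum in (2) is attained, because the feasible set is closed and nonempty and the sublevel sets are compact.

**(a)** Let $\varphi(\alpha)$ be the sum in (1). It is strictly concave and vanishes at $0$ and $1$, so its maximizer $\alpha$ is interior. Put $y^*=\theta_a^\alpha\theta_b^{1-\alpha}$ and $H=H_{ab}$. Direct computation gives

$$I_a(y^*)-I_b(y^*)=\varphi'(\alpha)=0,\qquad\alpha I_a(y^*)+(1-\alpha)I_b(y^*)=\varphi(\alpha).$$

Thus $I_a(y^*)=I_b(y^*)=D_{ab}$, and the pair $(y^*,y^*)$ shows that $D_{ab}[S]\le D_{ab}$.

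Moreover, $\nabla I_a(y^*)=-(1-\alpha)H$ and $\nabla I_b(y^*)=\alpha H$. By convexity,

$$\alpha I_a(y)+(1-\alpha)I_b(y')\ge D_{ab}-\alpha(1-\alpha)\langle H,y-y'\rangle .$$

If $H\in S$, the last term vanishes on feasible pairs, which gives $D_{ab}[S]=D_{ab}$.

Otherwise, let $G\ne0$ be the projection of $H$ onto $S^\perp$. For small $\varepsilon>0$, the pair $(y^*+\varepsilon G,\,y^*-\varepsilon G)$ is feasible. Since $\langle H,G\rangle>0$, both of its costs are below $D_{ab}$.

**(b)** Along a convergent sequence of parameters and subspaces, the minimizers are bounded by (a), and their limit points are feasible. This gives lower semicontinuity.

For upper semicontinuity, let $(y,y')$ be a minimizer for $U$. Let $J$ be the $k\times L$ all-ones matrix and $P_{U'}$ the orthogonal projector onto $U'$. For fixed $\varepsilon>0$ and $U'$ near $U$, the pair

$$\left(y+\varepsilon J,\ \ y'+\varepsilon J+(y-y')P_{U'}\right)$$

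is feasible for $U'$, because $(y-y')P_{U'}\to0$. Pass to the limit in the parameters and in $U'$, and then let $\varepsilon\to0$.

**(c)** Every minimizer satisfies $I_a(y)=I_b(y')$. Indeed, if $I_a(y)>I_b(y')$, a small step toward the feasible pair $(\theta_a,\theta_a)$ lowers the maximum. The other case is symmetric.

The minimizer is unique. Otherwise the midpoint of two minimizers would be a minimizer with one cost strictly below the minimum value, by strict convexity.

Also $y\ne y'$. Otherwise the pair would be feasible for $S=\mathbb R^{k\times L}$ and would cost at least $D_{ab}$, by (a). For every $u$ with $(y-y')u\ne0$, the unique minimizer is infeasible for $U+\mathbb Ru$, so the minimum strictly increases. ∎

## Appendix E: Proofs of Theorem 7 and Proposition 12

We work on the events of Lemmas 3–5. Each encoding is within $O(\sqrt\Delta)$ of a matrix of rank at most $k$, so it contributes at most $k$ eigenvectors $x_{si}$. Let $z_{si}$ and $\xi_{si}$ be given by Lemma 4. Orthogonality of the eigenvectors of one encoding gives

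$$z_{si}^\top\operatorname{diag}(\pi)z_{si'}=\mathbf 1\{i=i'\}+o(1). \tag{9}$$

**Theorem 7(a).** Choose $t'>t$ with $t'D_r\le1$. By uniform continuity there is $\eta>0$ with the following property: for every $a$, if $I_a(y)\le1/t'$ and $G$ has entries in $[0,2\eta]$, then $y+G\in K_a$.

Given any $r$ encodings, take an $r$-dimensional space $U$ containing their weights. Since $D(U)\le1/t'$, there are $a\ne b$ and $y_a,y_b$ with $I_a(y_a)\le1/t'$, $I_b(y_b)\le1/t'$ and

$$z_{si}^\top(y_a-y_b)w_s=0\quad\text{for all }s,i. \tag{10}$$

By Lemma 5, communities $a$ and $b$ contain vertices with profiles $y_a+o(1)$ and $y_b+o(1)$. By Lemma 4, (10) and $|\Delta/\lambda|\le1/\gamma$, their embeddings are at distance $o(1)$.

Now suppose that the weights are independent and that the convex hulls of these two communities are disjoint. Each $x_{si}$ is an invertible affine function of $\xi_{si}$. So some $f=\sum_{s,i}\alpha_{si}\xi_{si}$ with $\|\alpha\|_2=1$ is larger at every vertex of $a$ than at every vertex of $b$. By Lemma 4,

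$$f_v=\langle M,y(v)\rangle+o(1),\qquad M=\sum_s\Big(\sum_i\alpha_{si}z_{si}\Big)w_s^\top .$$

The matrix $M$ is bounded. Applying independence to each of its rows and using (9) gives $\|M\|_F\ge\gamma(1-o(1))$.

By (10), the number $\mu=\langle M,y_a+\eta J\rangle$ also equals $\langle M,y_b+\eta J\rangle$. The two points $y_a+\eta J\pm\eta M/\|M\|_F$ lie in $K_a$, and likewise for $b$. By Lemma 5, each of the two communities contains a vertex with $f_v>\mu+\eta\gamma/2$ and a vertex with $f_v<\mu-\eta\gamma/2$. This is a contradiction. All estimates were uniform over the encodings.

**Theorem 7(b).** The polynomial $\det Q(w)$ is nonzero. By Lemma 6(b), a small perturbation of a basis of an optimal subspace gives the weights of Section 4.1.

The nonzero eigenvalues of $\sum_\ell w_s(\ell)\bar A_\ell/\Delta$ converge to the eigenvalues of the nonsingular matrix $Q(w_s)\operatorname{diag}(\pi)$. By Weyl's inequality, for small $\gamma$ exactly $k$ eigenvalues of $A(w_s)$ have $|\lambda|\ge\gamma\Delta$, and all have $|\lambda|\le2\Delta$. Thus the algorithm satisfies Definition 1.

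Fix $a<b$. Since $tD_{ab}(U)>1$, the images of $K_a$ and $K_b$ under $y\mapsto(yw_s)_s$ are disjoint compact convex sets. Hence some fixed function

$$y\mapsto\mu+\sum_sh_s^\top yw_s$$

is at least $2$ on $K_a$ and at most $-2$ on $K_b$. By (9), each $h_s$ is a combination of $z_{s1},\dots,z_{sk}$ with bounded coefficients. Lemmas 4 and 5 then give an affine function of $\Phi(v)$, with bounded coefficients, that is at least $1$ on community $a$ and at most $-1$ on community $b$.

The same lemmas show that $\Phi$ is bounded. Rounding the coefficients to a sufficiently fine fixed grid therefore preserves all signs. So $\sigma$ is one of the candidate labelings.

It remains to check the selection step. Since $t>1/D_r\ge t_c$, some estimator $\widehat P$ returns the true partition w.h.p. Let $\rho$ be the posterior mass of the labelings whose partition is not $\widehat P$, so that $\mathbb E\rho\to0$. At most $k!$ labelings have partition $\widehat P$. Given the graph, $\sigma$ is distributed according to the posterior. Hence, with probability at least $1-(1+k!)\mathbb E\rho$, the labeling $\sigma$ has partition $\widehat P$ and posterior mass above $\rho$. It then beats every candidate with a wrong partition. ∎

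**Proposition 12.** Here $R=\operatorname{span}\{\mathbf 1,p\}$. Let $S$ consist of the matrices with columns in $R$, and let $a,b$ be a critical pair. The second column of $H_{ab}$ has entries $\psi(p_j)$, where

$$\psi(u)=\log\frac{1-p_au}{1-p_bu},\qquad\psi''(u)=\frac{p_b^2}{(1-p_bu)^2}-\frac{p_a^2}{(1-p_au)^2}\ne0\quad\text{on }(0,1).$$

So $\psi$ agrees with no affine function at three points, and $H_{ab}\notin S$. By Lemma 6(a), there is $t'>t_c$ with $t'D_{ab}[S]\le1$. Since every $z_{si}$ lies in $R$, a minimizer for $D_{ab}[S]$ satisfies (10) for all encodings. The proof of Theorem 7(a) now applies. ∎

## Appendix F: Proof of Lemma 8

Each property follows from the nonvanishing of a real analytic function of $q$ on a connected domain. It is enough to find one point where each function is nonzero.

The set of vectors $\log p$, for positive probability vectors $p$, lies in no affine hyperplane of $\mathbb R^L$. Indeed, if $\sum_\ell c_\ell\log p(\ell)$ is constant, letting only $p(\ell)$ tend to zero shows that $c_\ell=0$.

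We can therefore choose the $N+1$ vectors $\log q_{ij}$ one at a time so that their affine span has dimension $\min(L,N)$. This gives a nonzero minor for $U_{\rm all}$.

Each row of $H_{ab}$ involves a parameter that occurs in no other row, namely $q_{aj}$ for $j\ne b$ and $q_{bb}$ for $j=b$. Choosing these one at a time gives rank $\min(k,L)$.

For the last property, first let $L\le k$. Then $U_{\rm all}=\mathbb R^L$ under the rank conditions, and $\det Q_1$ is not identically zero.

Now let $L>k$, and consider $\det Q(w)$ for

$$w=\sum_i(\log q_{ii}-\log q_{12})\in U_{\rm all}.$$

Take a positive probability vector $p=(\alpha,\dots,\alpha,\beta)$ with $\alpha\ne\beta$. Set $q_{ij}=p$ for $i\ne j$, and obtain $q_{ii}$ from $p$ by swapping entries $i$ and $L$. Then

$$w=\log(\beta/\alpha)\sum_{i=1}^k(e_i-e_L),\qquad Q(w)=(\beta-\alpha)\log(\beta/\alpha)\left((k+1)I-k\mathbf 1\mathbf 1^\top\right).$$

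This matrix is nonsingular, since $k+1\ne k^2$. ∎

## Appendix G: Proof of Theorem 9

**(a) and (b).** The bounds follow from (3) and Lemma 8.

For generic $q$, the polynomial $\det Q(w)$ is nonzero on $U_{\rm all}$. So $U_{\rm all}$ has a basis of unit vectors with every $Q(w_s)$ nonsingular, and this basis does not depend on $t$.

Give community $a$ the score $\langle\log(\theta_a/\theta_1),y\rangle$, whose coefficient matrix has rows in $U_{\rm all}$. The entries of each $\theta_a$ sum to one, so the score of $a$ minus that of $b$ is $I_b(y)-I_a(y)$. By Lemma 6(a), $\max(I_a(y),I_b(y))\ge D$. For $t>t_c$ and $y\in K_a$, the difference of scores is thus at least $D-1/t>0$. These scores are approximated by combinations of eigenvectors, rounded and selected exactly as in Appendix E.

**(c).** If $L\le k$ or $k=2$, the two bounds coincide and the generic parameters form the required open set. Assume that $L>k\ge3$.

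We allow $\pi$ to be any positive vector. All divergences are homogeneous of degree one in $\pi$, so normalizing $\pi$ does not change $r^*=\min\{r:D_r=D\}$. Normalization also maps open sets to open sets. Within the open set of generic parameters, each set $\{r^*\le r\}$ is closed, by continuity of $D_r$ and $D$.

*Step 1: a stability criterion.* Call $U$ *strict* if $U\supseteq U_{12}$ and $D_{ab}(U)>D_{12}$ for every pair other than $\{1,2\}$. If $U$ is strict at a generic parameter, then $r^*\le\dim U$ on a neighborhood of that parameter.

To see this, write $U=U_{12}\oplus U'$. The space $U_{12}$ has constant dimension $k$ nearby, so it moves continuously. Keep $U'$ fixed. By Lemma 6(b), the sum stays strict, and by Lemma 6(a) it satisfies $D(U)=D_{12}=D$.

*Step 2: a staircase model.* Fix distinct positive probability vectors $p,p'$. Let $q^0_{ij}=p$ if $i+j\le k$, and $q^0_{ij}=p'$ otherwise. For $a<b$, the vectors $q^0_{aj}$ and $q^0_{bj}$ differ exactly when $k-b<j\le k-a$, and they then equal $p$ and $p'$. So at $q^0$,

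$$D_{ab}=D_{ab}\big(\mathbb R\log(p/p')\big)=\kappa\sum_{j=k-b+1}^{k-a}\pi_j, \tag{11}$$

where $\kappa=\max_\alpha\big(1-\sum_\ell p(\ell)^\alpha p'(\ell)^{1-\alpha}\big)>0$.

Let $\Pi=[1/2,3/2]^{k-1}\times\{1\}$, and let $h=\log(q_{1,k-1}/q_{2,k-1})\in U_{12}$. At $q^0$, the vector $h$ equals $\log(p/p')$. By uniform continuity, we can fix a generic $q$ near $q^0$ such that both $D_{ab}$ and $D_{ab}(\mathbb Rh)$ are within $0.05\kappa$ of the right side of (11), for all $a<b$ and all $\pi\in\Pi$.

*Step 3: the largest value.* The continuous map

$$\pi_j\mapsto\pi_j+1-D_{k-j,\,k-j+1}(\pi)/\kappa\qquad(1\le j\le k-1)$$

sends $\Pi$ into $[0.95,1.05]^{k-1}\times\{1\}$. By Brouwer's theorem it has a fixed point $\pi^0$.

At $\pi^0$, every consecutive pair has divergence $\kappa$, and every other pair has divergence at least $1.85\kappa$. So all consecutive pairs are critical. Since $H_{ab}=\sum_{i=a}^{b-1}H_{i,i+1}$, their row spaces span $U_{\rm all}$. By (3), $r^*(\pi^0)=\min(L,N)$.

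*Step 4: a path with one critical pair.* Let $\pi^s=\pi^0-se_{k-1}$, which lies in $\Pi$ for $|s|\le0.4$. By (1), each $D_{ab}$ is a maximum of affine functions of $s$, and so is convex in $s$. For $0<s\le0.4$ we obtain three bounds.

- Since $D_{12}(\pi^{0.4})\le0.7\kappa$, convexity gives $D_{12}(\pi^s)\le\kappa(1-3s/4)$.
- For $a\ge2$, the right side of (11) for the pair $a,a+1$ does not involve $\pi_{k-1}$. Hence $D_{a,a+1}(\pi^{-0.4})\le1.1\kappa$, and convexity gives $D_{a,a+1}(\pi^s)\ge\kappa(1-s/4)$.
- Every nonconsecutive pair has divergence at least $(0.55+0.95-0.05)\kappa>\kappa$.

So $\{1,2\}$ is the only critical pair for $0<s\le0.4$.

*Step 5: the smallest value.* At $s=0.4$, every other pair satisfies

$$D_{ab}(U_{12})\ge D_{ab}(\mathbb Rh)\ge0.9\kappa>D_{12}.$$

Thus $U_{12}$ is strict. By Step 1 and part (b), $r^*=k$ on a neighborhood of $(\pi^{0.4},q)$.

*Step 6: the remaining values.* Let $k\le r<\min(L,N)$. By closedness and Step 5, there is a smallest $s\in[0,0.4]$ with $r^*(\pi^s)\le r$. By Step 3, $s>0$.

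At $\pi^s$, take $U$ of dimension $r$ with $D(U)=D$. It contains $U_{12}$ by Lemma 6(a). Every other pair has $D_{ab}(U)\ge D_{12}$. If equality holds, then $0<D_{ab}(U)<D_{ab}$ by Step 4, so Lemma 6(c) applies. Choosing $u$ outside finitely many proper subspaces therefore makes $U+\mathbb Ru$ strict.

By Step 1, $r^*\le r+1$ on an open neighborhood of $(\pi^s,q)$. This neighborhood meets the open set $\{r^*>r\}$, by the minimality of $s$. On the intersection, $r^*=r+1$. ∎

## Appendix H: Proof of Theorem 11

**(a)** We prove the following claim. Every set $B\subseteq[k]$ with $|B|\ge2$ has a split into two nonempty parts and a vector $w$ such that

$$D_{ab}(\mathbb Rw)\ge D/(32k^4)\quad\text{whenever $a$ and $b$ lie in different parts.}$$

Splitting $[k]$ recursively into singletons then uses $k-1$ vectors and separates every pair. Hence $D_{k-1}\ge D/(32k^4)$, and Theorem 7 gives the result.

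To prove the claim, let $m=\max_{a\in B}\theta_a$ entrywise, and fix distinct $a_0,a_1\in B$. The function $\varphi$ of Appendix D is concave and nonnegative, so its maximum is at most $2\varphi(1/2)$. Therefore

$$D\le\sum_{j,\ell}\left(\sqrt{\theta_{a_0}}-\sqrt{\theta_{a_1}}\right)^2\le\sum_{j,\ell}\frac{(m-\min(\theta_{a_0},\theta_{a_1}))^2}{m}\le\sum_{c\in B}\ \sum_{e\in\{a_0,a_1\}}\ \sum_{j,\ell}\frac{(\theta_c-\theta_e)^2}{m}.$$

So there are $c,e,j$ such that the vector $w_\ell=(\theta_c-\theta_e)(j,\ell)/m(j,\ell)$ satisfies

$$V:=\sum_\ell m(j,\ell)w_\ell^2\ge\frac D{2k^2}.$$

Note that $\|w\|_\infty\le1$. The numbers $\mu_a=(\theta_aw)_j$, for $a\in B$, satisfy $\mu_c-\mu_e=V$. In sorted order, they therefore have a gap of length at least $V/k$. Split $B$ at this gap.

For scalars $y\ge0$ and $\theta>0$, and any real $u$, we have $y\log(y/\theta)-y+\theta\ge uy-\theta(e^u-1)$. Also $e^u-1-u\le u^2$ for $|u|\le1$. Applying these in row $j$ with $u=sw_\ell$ gives

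$$I_a(y)\ge s\big((yw)_j-\mu_a\big)-s^2V\qquad(a\in B,\ |s|\le1).$$

Let $a,b$ lie on different sides of the gap, and suppose that $yw=y'w$. The common value $(yw)_j$ is at distance at least $V/(2k)$ from $\mu_a$ or from $\mu_b$. Taking $s=\pm1/(4k)$ gives

$$\max(I_a(y),I_b(y'))\ge\frac V{16k^2}\ge\frac D{32k^4}.$$

**(b)** As in Appendix G, we leave $\pi$ unnormalized. For small $\varepsilon>0$, let $p(\ell)=\varepsilon^\ell$ for $\ell<k$, and divide the remaining mass equally among the relations $k,\dots,L$. Set

$$q_{ii}=p+\varepsilon^i(e_i-e_L),\qquad\pi_i=\varepsilon^{-i}\qquad(i<k).$$

Let all other $q_{ij}$ equal $p$, and let $\pi_k=1$. The model is regular, because

$$\det Q(w)=\langle p,w\rangle\prod_{i<k}\varepsilon^i(w_i-w_L).$$

For $a<b$, we have $\theta_a(a,a)=2$ and $\theta_b(a,a)=1$. Taking $\alpha=1/2$ in (1) gives $D\ge(\sqrt2-1)^2/2$.

Let $\dim U=k-2$. There is a nonzero $g\perp U$ supported on $\{1,\dots,k-1\}$. Choose $i$ to maximize $|g_i|\varepsilon^{-i/4}$, and scale $g$ so that $g_i=1$. Then $|g_\ell|\le\varepsilon^{(\ell-i)/4}$ for all $\ell<k$.

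The matrices $\theta_i$ and $\theta_k$ differ only in row $i$, where their difference is $e_i-e_L$. Write $g=g^+-g^-$ with positive and negative parts. Obtain $y$ and $y'$ from $\theta_k$ by adding $g^+$ and $g^-$, respectively, to row $i$. This pair is feasible for $D_{ik}(U)$.

We bound $I_i(y)$ and $I_k(y')$ entry by entry. Raising an entry from its mean $\theta$ to $\theta+u$ costs

$$(\theta+u)\log(1+u/\theta)-u\ \le\ u\log(1+u/\theta)\ \le\ u^2/\theta .$$

Only the following entries of row $i$ need to be considered.

- Entry $i$ costs nothing, since $y(i,i)=2$ and $y'(i,i)=1$.
- An entry $\ell<i$ has mean $\varepsilon^{\ell-i}$, and costs at most $g_\ell^2\varepsilon^{i-\ell}\le\varepsilon^{1/2}$.
- An entry $i<\ell<k$ has mean at least $\varepsilon^k$, and costs at most $\varepsilon^{1/4}\log(1+\varepsilon^{-k})$.
- Entry $L$ contributes only to $I_i(y)$, and costs at most $1/\theta_i(i,L)=O(\varepsilon)$.

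These bounds are uniform in $U$, so $D_{k-2}=O(\varepsilon^{1/4}\log(1/\varepsilon))$. By Theorem 7, $t_{k-2}/t_c=D/D_{k-2}\to\infty$ as $\varepsilon\to0$. ∎
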